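# How social reinforcement learning can lead to self-restoring polarisation on weighted networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents are only ever drawn towards each other's opinions, polarisation is usually a transient or a coincidence between weakly linked groups. We show that Q-learning agents who are rewarded only for agreeing can be driven into opposition. We use the symmetric social reinforcement learning model of Meylahn and Meylahn with one change: ties may differ in how often they are used. For every exploration rate $\epsilon\in(0,1/2)$, every $\delta>0$ and every sufficiently small constant learning rate, we construct a connected weighted network with two equal camps that contain all but a fraction $\delta$ of the agents. The camps are unanimous and opposed in a long-run fraction at least $1-\delta$ of the rounds, from every initial state, including consensus. For the noisy voter model, and for every other irreducible attractive spin system that treats the two opinions alike, this fraction is at most $1/2$. More generally, the joint laws of group opinions that weighted networks can sustain to arbitrary accuracy are exactly those invariant under exchanging the opinions. The networks are purpose-built, and some of their weight ratios grow at least exponentially in the inverse learning rate. The case of equal weights remains open.

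**AMS Subject Classification (MSC2020).** Primary: 91D15, 60K35; Secondary: 91A22.

## 1. Introduction

Abelson [1] observed that models in which people move towards the opinions they hear tend to end in agreement, and he asked what must be added to obtain a divided community. Most answers add something that works against agreement, such as negative influence, a refusal to listen to distant opinions, or stubbornness (see [2] for a review). Others let agents seek out like-minded partners [3] or discount unwelcome evidence [4].

Banisch and Olbrich [5] proposed a model with none of these ingredients. Agents on a fixed network express one of two opinions, are rewarded for agreement, and learn by Q-learning. Simulations showed lasting polarisation. Meylahn and Meylahn [6], henceforth MM, proved that it nevertheless ends in consensus on every finite connected network. They also introduced a symmetric version, the SRLOD model, in which both partners explore and learn. There no pattern of opinions is absorbing, and the relevant quantity is the proportion of time spent in each pattern. MM close by asking whether a model without repulsive forces can have stable polarisation.

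There is good reason to expect a negative answer, even if stability is measured by the proportion of time. Harris' correlation inequality [7] applies to the noisy voter model, to noisy majority dynamics and to logit choice in a pure coordination game. It implies that two given agents disagree at most half of the time, whatever the network and its weights. No design does better than keeping two camps apart and letting them differ by chance. Stable miscoordination is known for sampling dynamics in infinite heterogeneous populations [8]. We are not aware of an earlier result in which finitely many identical conformist learners are driven into two opposed camps from every initial state.

We prove that this happens in the SRLOD model on suitable weighted networks, for any $\epsilon\in(0,1/2)$ and all sufficiently small learning rates. Both rates are constant in time. The polarisation has no finite lifetime: if it is destroyed, the dynamics rebuild it. In fact we determine all the long-run laws that groups of agents can be made to follow (Theorem 1). The only constraint is symmetry between the two opinions. Polarisation is a special case (Theorem 2).

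The mechanism comes from the fact that an agent learns only about the opinion they express. An agent who has had more support for an opinion defends it for longer when the environment turns against it. They collect more punishments for it, and are later slower to return to it. Extra support for an opinion can therefore be the reason why an agent rejects it. We show that a network can trigger this effect with its own noise, isolate it and amplify it into reliable repulsion.

Several ingredients have precedents. Biases caused by learning only from chosen actions are known as the hot stove effect [9]. Discontinuous mean dynamics for $\epsilon$-greedy Q-learning are used in [10], and occupation times under constant exploration are studied in [11]. Circuits have been embedded in majority dynamics [12, 13], with negation encoded in a prepared initial state, which is not available to us. Amplification by redundancy goes back to von Neumann [14], and our argument for exponential switching times follows the pathwise approach to metastability [15].

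## 2. Results

We first describe the model and the notion of stability. We then study a single learner, a strongly tied pair and circuits of learners, and combine them in §2.5. The constructions are specified in §4, and the longer proofs are in the appendices.

### 2.1. The SRLOD model on a weighted network

Let $G=(V,E)$ be a finite connected graph with edge weights $w_e>0$. Agent $i$ has Q-values $q^i_1,q^i_{-1}\in[-1,1]$. Their *preference* is $s_i=1$ if $q^i_1\ge q^i_{-1}$, and $s_i=-1$ otherwise. In each round an edge $\{i,j\}$ is drawn with probability proportional to its weight. Independently, each of its two agents expresses their preference with probability $1-\epsilon$ and the other opinion with probability $\epsilon$. If the expressed opinions are $o_i$ and $o_j$, then

$$q^i_{o_i}\leftarrow(1-\alpha)q^i_{o_i}+\alpha o_io_j,\qquad q^j_{o_j}\leftarrow(1-\alpha)q^j_{o_j}+\alpha o_io_j ,$$

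where $\alpha\in(0,1)$ is the learning rate. Unit weights give the model of MM, and integer weights give the same rule on a multigraph. We work in continuous time, letting edge $e$ be used at rate $w_e$. This does not change the sequence of rounds.

Throughout, $\epsilon\in(0,1/2)$ is fixed, and

$$a=1-\epsilon,\qquad b=\epsilon,\qquad \mu=a-b,\qquad\lambda=1-\alpha .$$

We use the coordinates $A_i=q^i_1/\mu$, $B_i=-q^i_{-1}/\mu$ and $S_i=A_i+B_i$, so that $s_i=1$ exactly when $S_i\ge0$. An agent who hears the opinion $o$ updates

$$A\leftarrow\lambda A+\alpha o/\mu\quad\text{if they expressed }1,\qquad B\leftarrow\lambda B+\alpha o/\mu\quad\text{if they expressed }-1. \tag{1}$$

Since $|A|,|B|\le1/\mu$, every update moves $S$ weakly towards the opinion just heard. No interaction is repulsive.

**Definition 1 (Sustained law).** Let $V_1,\dots,V_k$ be disjoint non-empty groups of agents and let $\nu$ be a law on $\{-1,1\}^k$. Let $\hat\nu$ be the law obtained by drawing $\sigma$ from $\nu$ and giving every member of $V_i$ the preference $\sigma_i$. The network *sustains $\nu$ up to $\delta$* if there is $\bar t<\infty$ such that, for every initial state and every $t\ge\bar t$, the law of the group members' preferences at time $t$ is within $\delta$ of $\hat\nu$ in total variation.

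We call $\nu$ *symmetric* if $\nu(\sigma)=\nu(-\sigma)$ for all $\sigma$.

For comparison, consider a spin system, that is, a continuous-time Markov chain on $\{-1,1\}^V$ in which one agent changes at a time. It is *attractive* if an agent's rate of adopting an opinion does not decrease when further agents adopt it. If such a system is irreducible, its stationary law has non-negative correlations ([7]; see also [16, Theorem II.2.14]). If it also treats the two opinions alike, then in stationarity

$$\mathbb P(s_i\ne s_j)\le 1/2\quad\text{for all }i,j. \tag{2}$$

### 2.2. Overshoot of a single learner

Suppose the edges at an agent have total weight $r/\alpha$. Let $x(t)$ be the weighted mean of the neighbours' preferences. Let $p(t)=a$ when the agent prefers $1$, and $p(t)=b$ otherwise. By (1),

$$dA=rp\,(x-A)\,dt+dM^A,\qquad dB=r(1-p)(x-B)\,dt+dM^B, \tag{3}$$

where $M^A$ and $M^B$ are martingales with second moments at most $4\alpha rt/\mu^2$. For fixed $r$, Doob's inequality shows that they tend to zero in probability as $\alpha\to0$, uniformly on bounded intervals. This motivates a deterministic notion.

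Fix a *speed* $r>0$, measurable *inputs* $x,\tilde x$ with values in $[-1,1]$, and a *tolerance* $\zeta\ge0$. A *path* is a measurable function $(A,B)$ from a time interval to $[-1/\mu,1/\mu]^2$ such that, for all $u\le t$ in the interval,

$$\Big|A(t)-A(u)-r\!\int_u^t\! p\,(x-A)\Big|\le\zeta,\qquad\Big|B(t)-B(u)-r\!\int_u^t\!(1-p)(\tilde x-B)\Big|\le\zeta .$$

Here $p$ is some measurable function with values in $[b,a]$, equal to $a$ where $S=A+B>0$ and to $b$ where $S<0$. The path is *exact* if $\zeta=0$. Allowing two inputs, and any $p\in[b,a]$ at ties, makes the notion stable under limits.

**Lemma 1 (Extra support can reverse a preference).** *There are times $1<t_1<t_2<v$ with the following property. For $y\in\{-1,1\}$ let*

$$5x_y(t)=\begin{cases}3,& t<(1+y)/2,\\ 1,&(1+y)/2\le t<t_1,\\ -1,&t_1\le t<t_2,\\ 1,&t\ge t_2.\end{cases}$$

*There is a unique exact path on $(-\infty,v]$ with speed $1$ and inputs $x=\tilde x=x_y$, and it satisfies $yS(v)<0$.*

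Thus $x_1\ge x_{-1}$ at all times, yet at time $v$ the agent who received $x_1$ prefers $-1$ and the other prefers $1$. The proof, in Appendix A, computes the two switching times.

### 2.3. Strongly tied couples as random signals

To use Lemma 1 we need an environment that keeps changing. It is supplied by *couples*, pairs of agents joined by a very heavy edge. A *telegraph signal* of rate $\gamma$ is a $\{-1,1\}$-valued process that changes sign at the points of a Poisson process of rate $\gamma$.

**Lemma 2 (Couples are independent telegraph signals).** *There are numbers $\Gamma_\alpha$, growing at least exponentially in $1/\alpha$, with the following property. Fix $\bar t$, $C$ and finitely many rates $\gamma_j>0$. Consider disjoint couples with internal weights $\gamma_j\Gamma_\alpha$, and suppose that the other edges meeting them have total weight at most $C/\alpha$. Then the preferences of their first members can be coupled with independent telegraph signals, of rates $\gamma_j$ and with suitable initial laws, so that the distances in $L^1[0,\bar t]$ tend to zero in probability as $\alpha\to0$. The convergence is uniform in the initial state of the network.*

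We prove this in Appendix B. The main difficulty is that an outside contact leaves a permanent trace in the Q-values, which could later decide a near-tie. We show that sufficiently close ties are very rare.

### 2.4. Circuits of learners

A *circuit* is a finite acyclic directed graph. A node $j$ without incoming edges is a *source* and carries a measurable signal $z_j(t)\in\{-1,1\}$. Every other node $i$ is a *unit*. It has a speed $r_i>0$ and coefficients $c_{ij}>0$, summing to one, on its incoming edges.

Fix a starting time $t_0\ge-\infty$ and a tolerance $\zeta$. We define the set $\Sigma_i(t)$ of possible signs recursively. For a source, $\Sigma_j(t)=\{z_j(t)\}$. A *path of unit $i$* is a path of speed $r_i$ and tolerance $\zeta$, defined from time $t_0$ on, whose inputs satisfy

$$x(u),\ \tilde x(u)\in\sum_jc_{ij}\operatorname{conv}\Sigma_j(u)\quad\text{for almost every }u .$$

Its initial value is arbitrary. We put $\sigma\in\Sigma_i(t)$ if some path of unit $i$ up to time $t$ has $\sigma S(t)\ge0$.

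**Definition 2 (Forcing).** Unit $i$ is *forced to $\sigma$* at time $t$ if $\Sigma_i(t)=\{\sigma\}$.

Unless stated otherwise, the tolerance is zero. Reversing all source signals reverses all the sets $\Sigma_i(t)$, by the map $(A,B)\mapsto(-B,-A)$. An earlier start or a smaller tolerance can only shrink them.

**Lemma 3 (Robustness).**

*(a) For every path, every level $c\in[-1,1]$ and all $u\le t$,*

$$A(t)\le c+\frac2\mu e^{-br(t-u)}+r\int_u^t(x-c)^+ +2\zeta . \tag{4}$$

*The same holds for $B$ with $\tilde x$, and the mirror-image lower bounds hold.*

*(b) Consider a sequence of paths with a common speed and tolerances tending to zero, on intervals whose endpoints converge. Let $x^-\le x^+$ be measurable. Suppose that, for almost every $u$, the inputs at $u$ eventually lie in $[x^-(u),x^+(u)]$. Then a subsequence converges, together with its terminal values, to an exact path with inputs in $[x^-,x^+]$.*

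*(c) The sets $\Sigma_i(t)$ are non-empty. Let $z^n\to z$ locally in $L^1$, $t_0^n\to t_0$, $t^n\to t>t_0$ and $\zeta_n\to0$. If a unit is forced to $\sigma$ at $t$ for the data $(z,t_0,0)$, then it is forced to $\sigma$ at $t^n$ for $(z^n,t_0^n,\zeta_n)$, for all large $n$.*

The proof is in Appendix C. By (a), a fast unit acts as a threshold gate. If its inputs have sign $\sigma$ and are bounded away from zero on a time interval, it is forced to $\sigma$ at the end of that interval once its speed is large enough. By (c), forcing is an open condition, so the events below are measurable.

All coefficients in a circuit are positive. The central step is that a circuit can nevertheless negate.

**Lemma 4 (Conformists can negate).** *For every $\delta>0$ there are a circuit, a unit $X$ in it, a rate $\gamma>0$ and a time $T>1$ with the following property. Let one designated source be constant, equal to $y\in\{-1,1\}$, and let the others be independent stationary telegraph signals of rate $\gamma$. With starting time $0$, the unit $X$ is forced to $-y$ throughout $[T-1,T]$ with probability at least $1-\delta$.*

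The circuit is described in §4.1 and analysed in Appendix D. It waits for two telegraph signals to jump in opposite directions at almost the same moment, and uses this coincidence to present the input of Lemma 1 to one unit. Outside such coincidences its readings are unbiased. Averaging many copies extracts $-y$.

**Lemma 5 (Every odd map can be computed).** *Let $d\ge3$, and let $F:\{-1,1\}^d\to\{-1,1\}^k$ satisfy $F(-y)=-F(y)$. For every $\delta>0$ there are $\gamma$, $T$ and a circuit with $k$ output units, having no outgoing edges, with the following property. Let $d$ designated sources be constant, equal to $y$, and let the others be independent stationary telegraph signals of rate $\gamma$. With starting time $0$, the outputs are forced to $F(y)$ at time $T$ with probability at least $1-\delta$.*

*Proof.* Use Lemma 4, with error $\delta/d$, to make each $-y_j$ available on $[T-1,T]$. Threshold gates may then have coefficients of either sign on the $y_j$. For $z\in\{-1,1\}^d$ with $z_1=1$, put

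$$g_z(y)=\operatorname{sign}\Big(\sum_{j\ge2}z_jy_j-(d-2)y_1\Big).$$

The argument is never zero. The value is $y_1$ if $y=y_1z$, and $-y_1$ otherwise. Hence

$$F_i(y)=\sum_{z:\,z_1=1,\ F_i(z)=1}\big(g_z(y)+y_1\big)-y_1 .$$

A first layer of fast units is forced to the values $g_z(y)$ on $[T-1/2,T]$, and a second layer is forced to $F(y)$ at $T$. ∎

### 2.5. Long-run laws and polarisation

**Theorem 1 (Symmetry is the only constraint).** *Let $\epsilon\in(0,1/2)$ and let $\nu$ be a law on $\{-1,1\}^k$.*

*(i) Suppose that $\nu$ is symmetric, and let $\delta>0$. There is $N_0$ with the following property. For all $N_1,\dots,N_k\ge1$ there are $\alpha_0>0$ and a connected graph, consisting of groups of sizes $N_1,\dots,N_k$ and $N_0$ further agents, such that for every $\alpha<\alpha_0$ the edges can be given positive integer weights with which the SRLOD model sustains $\nu$ up to $\delta$.*

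*(ii) Conversely, if for every $\delta>0$ some weighted network sustains $\nu$ up to $\delta$, at some learning rate, then $\nu$ is symmetric.*

*Proof.* (i) Choose $\kappa_0$ with $(2/\mu)e^{-b\kappa_0}\le1/4$, and put $\delta'=\delta/(32\kappa_0+4)$. For large $d$ we can define $F$ on $\{y_1=1\}$ so that the image of the uniform law is within $\delta'$ of $\nu$. Extend $F$ to an odd map. As $\nu$ is symmetric, the image of the uniform law on $\{-1,1\}^d$ is also within $\delta'$ of $\nu$.

Take the circuit of Lemma 5 with error $\delta'$. Consider the source signals on $[0,T]$ for which the outputs are forced to $F(y)$ at time $T$ with tolerance $\zeta$, and let $O_\zeta(y)$ be the interior of this set in the $L^1$ metric. By Lemma 3(c), these open sets increase as $\zeta\downarrow0$ to cover all signals that force $F(y)$ with tolerance zero. We fix $\zeta>0$ such that, for every $y$, the sources of Lemma 5 lie in $O_\zeta(y)$ with probability at least $1-2\delta'$.

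Now build the network of §4.2. Sources become couples, units become sets of agents, and the members of $V_i$ are attached to the $i$-th output agent, with a speed $r_0$. The number $N_0$ of agents outside the groups does not depend on the group sizes. Put $\Theta=\kappa_0/r_0$. Give the $d$ designated couples a rate $\gamma'$ with $d\gamma'(\Theta+T)\le\delta'$, and give the others the rate $\gamma$. Choose $\bar t$ so large that independent telegraph signals with these rates are, from any start, jointly within $\delta'$ of stationarity at time $\bar t-\Theta-T$.

Couple the network with such signals by Lemma 2, and let $y$ be the value of the designated ones at time $\bar t$. The error terms below refer to $\alpha\to0$ and are uniform in the initial state.

Fix $t\in[\bar t-\Theta,\bar t]$. With probability at least $1-4\delta'$, the telegraph signals on $[t-T,t]$, shifted to $[0,T]$, lie in $O_\zeta(y)$. This set is open, so the actual preferences of the couples lie in it with probability at least $1-4\delta'-o(1)$. By the tracking property of §4.2, the output agents then prefer $F(y)$ at time $t$, except with probability $o(1)$.

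Let $\beta$ be the amount of time in $[\bar t-\Theta,\bar t]$ during which they do not prefer $F(y)$. By Fubini's theorem and Markov's inequality,

$$\mathbb P(r_0\beta>1/4)\le16\kappa_0\delta'+o(1).$$

By (3) and (4), with probability $1-o(1)$ every member of every group $V_i$ satisfies

$$\min\{F_i(y)A(\bar t),\,F_i(y)B(\bar t)\}\ge1-\tfrac14-2r_0\beta-o(1).$$

The right-hand side is positive when $r_0\beta\le1/4$. The law of $y$ is within $\delta'$ of uniform. So the law of the groups' preferences at time $\bar t$ is within $(16\kappa_0+2)\delta'+o(1)=\delta/2+o(1)$ of $\hat\nu$.

Changing the weights by a total amount $\Delta$ changes this law by at most $\bar t\Delta$. We may therefore add very light edges to make the graph connected, and make all weights rational. Rescaling time makes them integers. Since the bound holds for every initial state, the Markov property extends it to all later times.

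(ii) Along any finite history of edges and expressed opinions, each $S_i$ is a non-constant affine function of the initial state. So from almost every initial state no tie ever occurs. Exchanging the two opinions in such a state produces the mirror image of the process. Hence $\nu$ is within $2\delta$ of its mirror image, for every $\delta>0$. ∎

**Theorem 2 (Self-restoring polarisation).** *Let $\epsilon\in(0,1/2)$ and $\delta>0$. There is a connected graph with two camps of equal size, together containing a fraction at least $1-\delta$ of the agents, such that for every sufficiently small $\alpha$ there are positive integer weights with the following property. From every initial state, almost surely,*

$$\liminf_{n\to\infty}\frac1n\#\{\text{rounds up to }n\text{ in which the camps are unanimous and opposed}\}\ge1-\delta .$$

*Any stationary distribution gives probability at least $1-\delta$ to the camps being unanimous and opposed.*

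*Proof.* Apply Theorem 1 with $\nu$ uniform on $\{(1,-1),(-1,1)\}$ and $N_1=N_2\ge N_0/\delta$. The claim about stationary distributions is immediate.

Given the past up to time $t$, the camps are unanimous and opposed at time $t+\bar t$ with probability at least $1-\delta$. The martingale law of large numbers gives the required lower frequency along each sequence $u+n\bar t$. Integrating over $u\in[0,\bar t)$ and using Fatou's lemma gives it for the fraction of time. The waiting times between rounds are i.i.d. exponential and independent of the rounds, so the fraction of rounds has the same lower limit. ∎

## 3. Discussion

Theorem 2 answers the question of MM for weighted networks, with stability understood as they suggest for the symmetric model, through the proportion of time. It does not make polarisation absorbing, which their results rule out. The camps occasionally agree, and they occasionally exchange opinions, but their opposition is always restored. No other ingredient is needed: the agents are identical, the ties are fixed and mutual, and each update moves an agent towards the opinion just heard.

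Comparison with (2) shows that two meanings of "attractive" must be kept apart. One is that every interaction pulls the listener towards the speaker. The other is that more support for an opinion never makes it less likely later on. Q-learning has the first property but, by Lemma 1, not the second. Theorem 1 shows that the first property places no restriction on long-run group opinions. In particular, the connection with the voter model found by MM for a batched version of the asymmetric model has no general counterpart for the long-run laws of the weighted SRLOD model. Likewise, two groups that persistently take opposite sides need not be subject to any negative influence.

The result is an existence theorem and has clear limits. The networks are engineered, the weights depend on $\alpha$, and the ties within couples are exponentially heavier than the rest. We give no useful bound on $N_0$ or $\alpha_0$, and we neither prove nor use uniqueness of the stationary distribution. Nothing is claimed about random geometric graphs. In the asymmetric model, consensus remains certain [6].

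Two questions seem the most natural next steps. Does Theorem 2 hold on simple graphs with equal weights? Can polarisation dominate as $\alpha\to0$ when both the graph and its weights are held fixed?

## 4. Methods

### 4.1. The negating circuit

Let $\tau_*>0$ solve $e^{-a\tau_*}+e^{-b\tau_*}=1$. Take $t_1,t_2,v$ from Lemma 1, and let $h\in(0,1)$ be small. A *module* has the constant source $Y=y$, two telegraph sources $Z$ and $Z'$, and the units in the table. In the second column, the name of a node stands for its sign.

| Unit | Input | Speed |
|---|---|---|
| Delay $D_\tau$ | $Z$ | $\tau_*/\tau$ |
| Delay $D'_\tau$ | $Z'$ | $\tau_*/\tau$ |
| Primer $P$ | $(Z+D_1+Y)/3$ | large |
| Inverter $I$ | $(D_{t_1}+D'_{t_2}+2D_{v+1}+P)/5$ | $1$ |
| Reader $R$ | $(U+I)/15$ | large |

Here

$$U=6D_v+4D_{v+h}+3D'_v+D'_{v+h},$$

and only the delays that appear are included. The sum $U$ is even, and

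$$U=0\iff(D_v,D_{v+h},D'_v,D'_{v+h})=\pm(1,-1,-1,1). \tag{5}$$

So the reader follows $I$ when (5) holds, and follows the sign of $U$ otherwise.

The circuit of Lemma 4 consists of $M$ modules. They share $Y$ and have their own telegraph sources. The unit $X$ has speed $1$, and its input is the average of the $M$ readers.

### 4.2. From a circuit to an undirected network

Let a circuit, a time $T$ and a tolerance $\zeta>0$ be given. Let $r_{\max}\ge1$ bound all speeds, and choose an integer $J$ with $2r_{\max}T/(\mu J)\le\zeta/2$.

Replace each source by a couple as in Lemma 2, with the rate specified in the proof of Theorem 1. Create one agent for each output unit and work backwards through the circuit. For every agent created for a unit $i$, and every node $j$ that feeds $i$, do the following.

1. If $j$ is a source, join the agent to the first member of its couple, with weight $r_ic_{ij}/\alpha$.
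2. If $j$ is a unit, create $J$ new agents for $j$ and join each of them to the agent, with weight $r_ic_{ij}/(J\alpha)$.

This terminates because the circuit is acyclic. Finally, join each member of $V_i$ to the $i$-th output agent with weight $r_0/\alpha$, where $r_0=1/(J\max_iN_i)$.

**Tracking property.** *On any given time interval of length $T$, with probability $1-o(1)$ as $\alpha\to0$, the preference of every agent created for unit $i$ lies in $\Sigma_i$ at all times. Here $\Sigma_i$ is computed with tolerance $\zeta$, from the start of the interval, with the preferences of the couples' first members as source signals.*

To see this, note that the edges from steps 1 and 2 give the agent the drift (3) with speed $r_i$. Its remaining edges have total weight at most $r_{\max}/(J\alpha)$, so they contribute a drift of at most $\zeta/2$ over the interval. The number of agents does not depend on $\alpha$, so all martingale increments are at most $\zeta/2$ with probability $1-o(1)$. On this event, induction along the circuit shows that the agent's input lies in $\sum_jc_{ij}\operatorname{conv}\Sigma_j$. Its coordinates therefore form a path of unit $i$, and its preference lies in $\Sigma_i$.

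## Appendix A. Proof of Lemma 1

*Proof.* Multiply $A$, $B$ and the input by $5$. Boundedness on $(-\infty,v]$ gives $A=B=3$ until time $(1+y)/2$. Put $\theta=t_1-(1+y)/2$. Then

$$A(t_1)=1+2e^{-a\theta},\qquad B(t_1)=1+2e^{-b\theta}.$$

While the input is $-1$, both coordinates exceed it, so $S$ decreases strictly whatever the value of $p$. It crosses zero once, at time $t_1+\varphi(\theta)$, where

$$(1+e^{-a\theta})e^{-a\varphi}+(1+e^{-b\theta})e^{-b\varphi}=1 .$$

Let $\tau_*$ be as in §4.1, and put $\kappa=e^{-b\tau_*}/(ae^{-a\tau_*}+be^{-b\tau_*})>0$. Since $a>b$, the implicit function theorem gives

$$\varphi(\theta)=\tau_*+(\kappa+o(1))e^{-b\theta}\qquad(\theta\to\infty).$$

After the crossing, $A$ relaxes at rate $b$ and $B$ at rate $a$. If $L=t_2-t_1>\varphi(\theta)$, then, for fixed $\theta$,

$$A(t_2)+1=2\Pi(\theta)e^{-bL},\qquad B(t_2)+1=O(e^{-aL}),\qquad\text{where }\Pi(\theta)=(1+e^{-a\theta})e^{-\mu\varphi(\theta)} .$$

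We have $\log\Pi(\theta)=-\mu\tau_*-(\mu\kappa+o(1))e^{-b\theta}$. So we can fix $t_1$ large enough that

$$\Pi(t_1-1)<\Pi(t_1).$$

For large $L$, both coordinates are below $1$ at time $t_2$. Then $S$ increases strictly and crosses zero at a time $t_2+\rho$, where

$$\big(1-\Pi(\theta)e^{-bL}\big)e^{-b\rho}+\big(1-O(e^{-aL})\big)e^{-a\rho}=1 .$$

Hence $\rho=\tau_*-(\kappa\Pi(\theta)+o(1))e^{-bL}$ as $L\to\infty$. The case $y=1$ has $\theta=t_1-1$, hence the smaller $\Pi$, hence the larger $\rho$ once $L$ is large. Fix such an $L$, and take $v$ strictly between the two return times. Since $S$ vanishes only at the two crossings, $p$ is determined almost everywhere, and the path is unique. ∎

## Appendix B. Proof of Lemma 2

*Proof.* In Steps 1–5 the couple is isolated and time counts its interactions. The expressed opinions are the preferences multiplied by i.i.d. *exploration signs*, equal to $1$ with probability $a$. All estimates hold for small $\alpha$, and whichever way ties are broken.

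The *well* $W_\sigma$ is the set of states in which all four coordinates, multiplied by $\sigma$, are at least $1/2$. The *deep well* is defined with $3/4$ in place of $1/2$. Put

$$m=\lfloor e^{\mu^2/(512\alpha)}\rfloor,\qquad\ell=\lceil m^{1/5}\rceil,\qquad g=\lceil m^{1/2}\rceil .$$

**Step 1. The couple stays in a well.** Freeze both preferences at $1$ and condition on one agent's expressions. After $N$ updates, the coordinate $A$ of this agent equals

$$1+\lambda^N(A(0)-1)+\sum_{i<N}\alpha\lambda^i(o_i/\mu-1),$$

where the $o_i$ are independent with mean $\mu$. The same holds for $B$. By Hoeffding's inequality, the sum exceeds $1/8$ in modulus with probability at most $2e^{-\mu^2/(128\alpha)}\le2m^{-4}$. By step $\alpha^{-2}$ each coordinate has had at least $b\alpha^{-2}/2$ updates, except with probability $o(1/m)$.

The frozen and true chains agree as long as the coordinates are positive. A union bound therefore shows the following. Started in $W_\sigma$, with probability at least $1-1/m$ both agents prefer $\sigma$ up to step $2m$, and the couple is in the deep well from step $\alpha^{-2}$ to step $2m$.

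**Step 2. The couple finds a well.** Start anywhere. We first reach a state in which, for some $\sigma$,

$$q_\sigma-q_{-\sigma}\ge-2\alpha\quad\text{for both agents.}$$

If the preferences agree, this already holds. If they differ, the estimate of Step 1, with these preferences frozen, shows that one of them changes within $\alpha^{-2}$ steps with probability at least $1/2$. The agent who changes is then within $2\alpha$ of a tie, and we take $\sigma$ to be the other agent's preference.

Let $\theta>0$ be a small constant and $n=\lceil\theta/\alpha\rceil$. With probability at least $b^{6n}$, the next expressed pairs are $n$ times $(1,-1)$, then $n$ times $(-1,1)$, then $n$ times $(\sigma,\sigma)$. The first two blocks multiply every $q+1$ by $\lambda^n$. The third then raises $q_\sigma$ by at least $2(1-\lambda^n)^2$. Afterwards $\sigma S\ge(1-e^{-\theta})^2$ for both agents.

Say $\sigma=1$. On bounded intervals of the time scale $\alpha\times\text{steps}$, the frozen chain stays within $o(1)$ of the solution of $A'=a(1-A)$, $B'=b(1-B)$, with probability tending to one. Since $A-B\le2/\mu$, this solution satisfies

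$$S'=1-S/2-\mu(A-B)/2\ge-S/2 .$$

So $S$ stays bounded away from zero during the bounded time needed for both coordinates to exceed $3/4$, and the true chain follows the frozen one into $W_1$.

Altogether, a well is reached within $2\alpha^{-2}$ steps with probability at least $b^{6n}/4$. This exceeds $m^{-1/10}$ if $\theta$ is small enough. Repeating the attempt, a well is reached by step $\ell$ with probability at least $1-1/m$. With Step 1, we obtain, from any state,

$$\mathbb P(\text{the couple is in one deep well from step }2\ell\text{ to step }2m)\ge1-2/m. \tag{6}$$

By the Markov property, at any given step from $2\ell$ on, the couple is in a deep well with probability at least $1-2/m$.

**Step 3. Near-ties are rare.** We claim that, from any state, for either agent and every $j\ge1$,

$$\mathbb P\big(|S(jg)|<\alpha\lambda^{jg}/2\big)\le2\cdot2^{-\alpha^2j}. \tag{7}$$

Divide time into $j$ blocks of length $g$. Call a block *bad* if the preferences are not constant from its step $2\ell$ on. By (6), the number of bad blocks is stochastically dominated by a binomial variable with parameters $j$ and $2/m$. It exceeds $\alpha^2j$ with probability at most $(2e/(\alpha^2m))^{\alpha^2j}\le2^{-\alpha^2j}$. The number of preference sequences with at most $\alpha^2j$ bad blocks is at most

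$$2^j\,4^{(2\ell+1)j}\,4^{\alpha^2jg}\le e^{2\alpha^2jg}.$$

Fix one such sequence, and run (1) with these prescribed preferences and the given exploration signs. This auxiliary chain equals the true chain on the event that the true chain has that preference sequence.

In the auxiliary chain, condition on the agent's own expressions. One of their coordinates has $N\ge jg/2$ updates. These contribute $\sum_{i<N}(\alpha/\mu)\lambda^io_i$ to $S(jg)$, where the $o_i$ are independent and take each value with probability at most $a$. Condition further on all the partner's expressions, except those $o_i$ for which $i$ is a multiple of $\lceil2/\alpha\rceil$. At least $\alpha jg/6$ signs remain, and successive coefficients have ratio at most $e^{-2}<1/3$. Different choices of these signs therefore give values of $S(jg)$ at least $\alpha\lambda^{jg}$ apart.

So at most one choice produces the event in (7), and it has probability at most $a^{\alpha jg/6}\le e^{-b\alpha jg/6}$. Summing over the sequences gives at most $e^{-b\alpha jg/7}\le2^{-\alpha^2j}$. This proves (7).

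**Step 4. The position within a well is forgotten.** Start two couples in the same well and use the same exploration signs. We claim that

$$\mathbb P(\text{their preferences agree at all times})\ge1-3/m. \tag{8}$$

By Step 1, they agree up to step $m$ with probability at least $1-2/m$. Suppose they first differ at a step $n>m$. Until then, each update multiplies the difference in the updated coordinate by $\lambda$. Except with probability $4e^{-bn/8}$, each coordinate of the first couple has had at least $bn/2$ updates. One of its agents must then have $|S(n)|\le(4/\mu)\lambda^{bn/2}$.

With $j=\lfloor bn/(4g)\rfloor$, this is less than $\alpha\lambda^{jg}/2$. Applying (7) from step $n-jg$, the probability of a first difference after step $m$ is at most

$$\sum_{n>m}\Big(4e^{-bn/8}+4\cdot2^{-\alpha^2\lfloor bn/(4g)\rfloor}\Big)\le1/m .$$

This proves (8). The two couples need not break ties in the same way.

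**Step 5. Switching times are exponential.** Let $\tau$ be the time to reach $W_{-1}$ from a state in $W_1$. It is finite almost surely, because the three blocks of Step 2, made long enough, lead from any state into either well.

Couple two starting states as in Step 4, with hitting times $\tau$ and $\tau'$. At step $\tau+2\ell$ the first couple prefers $-1$, and the second is in a deep well, except with probability $O(1/m)$. By (8) this well lies in $W_{-1}$, again except with probability $O(1/m)$. Exchanging the roles gives

$$\mathbb P(|\tau-\tau'|>2\ell)=O(1/m). \tag{9}$$

Fix a reference state in $W_1$, and let $\Gamma_\alpha=\min\{n:\mathbb P(\tau>n)\le1/e\}$. By Step 1, $\Gamma_\alpha\ge m$. Let $f$ be a subsequential limit of the functions $t\mapsto\mathbb P(\tau>t\Gamma_\alpha)$. On the event $\tau>u\Gamma_\alpha$, the couple is in $W_1$ at step $\lfloor u\Gamma_\alpha\rfloor$, up to an event of probability $2/m$. The Markov property and (9) give $f(u+t)=f(u)f(t)$ at continuity points. Also $f\ge1/e$ on $(0,1)$ and $f\le1/e$ on $(1,\infty)$. Thus $f(t)=e^{-t}$.

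By (9), this limit is uniform over starting states in $W_1$ and does not depend on the tie rule. Exchanging the opinions therefore gives the same limit, with the same $\Gamma_\alpha$, for passages from $W_{-1}$ to $W_1$.

Now let interactions occur at rate $\gamma\Gamma_\alpha$. The first well is reached in time $o(1)$. By the strong Markov property, the label of the last well visited is asymptotically a telegraph signal of rate $\gamma$. By (6) and Fubini's theorem, the preferences differ from this label on a set of times whose expected measure in $[0,\bar t]$ tends to zero.

**Step 6. Outside contacts do not matter.** Return to the network. A couple has $O(1/\alpha)$ outside contacts in $[0,\bar t]$ in expectation. Each is preceded by at least $2\ell$ consecutive internal interactions, except with total probability $O(\ell/(\alpha^2\Gamma_\alpha))=o(1)$. Condition on all interaction times, and assume this.

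By (6), each contact finds the couple in a deep well with probability at least $1-2/m$. It moves one coordinate by at most $2\alpha/\mu$, so the states before and after it lie in the same well. They are independent of the later internal exploration signs.

Compare the process that includes only the first $n$ contacts with the one that includes only the first $n-1$. By (8), they have the same preferences for all time, except with probability $5/m$. Summing over $n$, the couple has the same preferences on $[0,\bar t]$ as it would have in isolation, except with probability $o(1)+O(1/(\alpha m))$. Isolated couples are independent, so Step 5 completes the proof. ∎

## Appendix C. Proof of Lemma 3

*Proof.* (a) Put $\bar A(t)=A(u)+r\int_u^tp\,(x-A)$, so that $|A-\bar A|\le\zeta$. The function $f=(\bar A-c-\zeta)^+$ satisfies $f(u)\le2/\mu$ and, almost everywhere,

$$f'\le r(x-c)^+-brf .$$

Integrating gives (4). The other bounds follow in the same way.

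(b) The paths satisfy $|A_n(t)-A_n(u)|\le(2r/\mu)|t-u|+\zeta_n$, and similarly for $B_n$. The Arzelà–Ascoli argument gives a subsequence converging locally uniformly to a Lipschitz function $(A,B)$, and the terminal values converge too.

Pass to a further subsequence along which $p_n$, $p_nx_n$ and $(1-p_n)\tilde x_n$ converge weak-$*$ in $L^\infty$. The limit $p$ of $p_n$ lies in $[b,a]$, so we may write the other two limits as $px$ and $(1-p)\tilde x$. The integral equations hold in the limit with zero error. We have $p=a$ where $S>0$ and $p=b$ where $S<0$. Finally, $(p_nx_n-p_nx^+)^+\to0$ boundedly and almost everywhere, so $x\le x^+$. The other three bounds on the inputs follow likewise.

(c) We use induction along the circuit. Suppose the claim holds for the units that feed unit $i$. Then the times at which they are forced to a given sign form open sets. So the endpoints $x^\pm$ of the interval of permitted inputs of $i$ are measurable.

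Piecewise constant Euler approximations with input $x^+$ are paths whose tolerances tend to zero. By (b) an exact path exists, on a finite or infinite interval, and so $\Sigma_i(t)\ne\emptyset$.

Suppose that along a subsequence there are paths of unit $i$, for the $n$-th data, with $\sigma S(t^n)\le0$. We may assume that $z^n\to z$ almost everywhere. By the induction hypothesis, for almost every $u$ the inputs of these paths eventually lie in $[x^-(u),x^+(u)]$. Part (b) gives an exact path for the limiting data with $\sigma S(t)\le0$. This contradicts the assumption that $i$ is forced to $\sigma$. ∎

## Appendix D. Proof of Lemma 4

*Proof.* We first study one module of §4.1, with starting time $-\infty$. All constants are chosen to work for both values of $y$.

**Step 1. The delays are determined by their sources.** Consider a delay of speed $r$. By (4), its paths satisfy $|A|,|B|\le1$. Take an interval on which its source equals $1$, and measure time from the start of the interval. Then

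$$S'=r\big[p(1-A)+(1-p)(1-B)\big]\ge rb(2-S).$$

So $S$ has slope at least $2rb$ while $S\le0$. It vanishes at most once, and it is positive after time $1/(rb)$. Let $\varphi\ge0$ be the first time at which $S\ge0$, with the source continued at $1$ if necessary. Then

$$1-A(t)=(1-A(0))e^{-rbt-r\mu(t-\varphi)^+},\qquad1-B(t)=(1-B(0))e^{-rbt-r\mu\min(t,\varphi)} .$$

If two initial states are at distance $\Delta$ in the maximum norm, the slope bound shows that their values of $r\varphi$ differ by at most $\Delta/b$. Their distance at time $t$ is therefore at most $(1+2\mu/b)e^{-rbt}\Delta$. The same holds when the source equals $-1$.

Let the source be a stationary telegraph signal, with $N(t)$ jumps in the $t$ time units before a given moment. Any two paths differ at that moment by at most

$$2(1+2\mu/b)^{1+N(t)}e^{-rbt}.$$

Since $N(t)/t\to\gamma$, the path is almost surely unique when $\gamma\log(1+2\mu/b)<rb$. Its function $S$ has countably many zeros, so $S(0)\ne0$ almost surely, by stationarity and Fubini's theorem.

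For small $\gamma$, all delays are therefore almost surely forced at time $0$. The value of $U$ at time $0$ is an odd function of $(Z,Z')$, and hence

$$\mathbb P(U>0)=\mathbb P(U<0). \tag{10}$$

**Step 2. One pair of opposite jumps.** Suppose $Z$ has a single jump, at time $u$. By the definition of $\tau_*$, the unit $D_\tau$ is forced to the old sign before time $u+\tau$ and to the new sign afterwards.

Let $Z$ jump from $1$ to $-1$ at time $u$, and let $Z'$ jump from $-1$ to $1$ at time $u'$, where $u,u'\in[-v-h,-v]$. The input of $P$ changes sign at time $u+(1+y)/2$. Let $h\to0$, and let the speed of $P$ tend to infinity. For almost every $t\le0$, the only permitted input of $I$ is then eventually $x_y(t+v)$.

By Lemmas 1 and 3(b), we can fix $h$ and the speed of $P$ so that $I$ is forced to $-y$ at time $0$, for all such $u$ and $u'$. If both jumps are reversed, apply this to the sources $(-Z,-Z',-y)$ and use symmetry. Again $I$ is forced to $-y$.

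**Step 3. The reader detects such pairs.** Put $C_0=(v+h)(1+1/(b\tau_*))$, and let $\Lambda_1\ge C_0$. Call the sources *clean* if each of $Z$ and $Z'$ has exactly one jump in $[-\Lambda_1,0]$, and this jump lies in $[-C_0,0]$. We claim that, for $\Lambda_1$ large and independent of $\gamma$, clean sources have the following properties at time $0$.

(i) If the four delays in $U$ are forced to signs with $U=0$, then $I$ is forced to $-y$.

(ii) If the jumps are opposite and lie in the middle third of $[-v-h,-v]$, then the four delays are forced to signs with $U=0$.

Suppose (i) fails along a sequence with $\Lambda_1\to\infty$. Along a subsequence the four signs are constant, and the sources converge locally in $L^1$ to signals with single jumps at times $u,u'\in[-C_0,0]$. By Lemma 3(c), these four signs are possible for the limiting sources.

By (5), $D_v$ and $D_{v+h}$ have different signs. This is possible only if $u\in[-v-h,-v]$ and $D_v$ has the new sign of $Z$. The same holds for $Z'$. Since $D_v\ne D'_v$, the jumps are opposite. By Step 2, $I$ is forced to $-y$ in the limit, and by Lemma 3(c) it is eventually forced to $-y$ along the sequence. This is a contradiction.

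Claim (ii) holds for signals with single jumps, and so follows by the same limiting argument.

**Step 4. One module is biased towards $-y$.** Let the sources be stationary telegraph signals. By (ii), $\mathbb P(U=0)\ge c\gamma^2$ for some $c>0$ and all small $\gamma$.

If $U=0$, then by (5) and Step 1 both sources jump in $[-C_0,0]$. If they are not clean, there is a third jump in $[-\Lambda_1,0]$. Hence

$$\mathbb P(U=0,\text{ not clean})=O(\gamma^3).$$

Let $\mathcal E$ be the event that either $yU<0$, or $U=0$ and the sources are clean. By (10),

$$\mathbb P(\mathcal E)=\tfrac12+\tfrac12\mathbb P(U=0)-O(\gamma^3).$$

Fix $\gamma$ so small that $\mathbb P(\mathcal E)>1/2$.

On $\mathcal E$, all permitted inputs of the reader at time $0$ have sign $-y$ and modulus at least $1/15$. By Lemma 3(c), this persists on a random interval before time $0$, which does not depend on the reader's speed. By (4), the reader is then forced to $-y$ at time $0$ once its speed is large enough. We can therefore fix its speed so that this has probability greater than $1/2$. By Lemma 3(c) again, there are $\Lambda<\infty$ and $\eta>0$ such that, with starting time $-\Lambda$,

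$$\mathbb P(R\text{ is forced to }-y\text{ at time }0)\ge(1+\eta)/2 .$$

**Step 5. Averaging.** Take $M$ modules and starting time $0$. For $t\ge\Lambda$, let $H_i(t)=-1$ if the $i$-th reader is forced to $-y$ at time $t$, and $H_i(t)=1$ otherwise. For fixed $t$ these variables are independent, with means at most $-\eta$. Their average $\bar H$ therefore satisfies

$$\mathbb E\big(\bar H(t)+\eta\big)^+\le M^{-1/2}.$$

The inputs of $X$ satisfy $yx\le\bar H$ and $y\tilde x\le\bar H$. By (4), every path of $X$ satisfies, for $t\in[\Lambda,T]$,

$$\max\{yA(t),yB(t)\}\le-\eta+\frac2\mu e^{-b(t-\Lambda)}+\int_\Lambda^T(\bar H+\eta)^+ .$$

Choose $T>\Lambda+1$ so that the second term is at most $\eta/3$ for $t\ge T-1$. Then choose $M$ with $(T-\Lambda)M^{-1/2}\le\delta\eta/3$. By Markov's inequality, the integral is at most $\eta/3$ with probability at least $1-\delta$. On this event $X$ is forced to $-y$ throughout $[T-1,T]$. ∎
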